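# The Exact Learning-Rate Range of a Globally Convergent MCA Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Ye, Li and Xia derived a minor component analysis (MCA) algorithm from generalized eigen-decomposition. They proved that its deterministic discrete-time system converges globally when the eigenvalues are simple, the learning rate is a small constant, and the earlier components are already exact. We determine the exact range of learning rates for this conclusion. Let $\lambda_1$ be the largest eigenvalue and $\mu$ the one being extracted. Convergence from every initial vector not orthogonal to the target eigenspace holds if and only if $\eta\le(3\lambda_1-\mu)/(4\lambda_1^2)$, with strict inequality when $\mu=\lambda_1$. Eigenvalues may be repeated, and sufficiency extends to varying rates with divergent sum. We then treat the system in which all components are updated simultaneously. Under a weak randomness condition on the rates, it converges exponentially from almost every initial matrix for rates bounded away from $0$ and $1/(2\lambda_1)$ in between. This limit does not depend on the number of components, and it is optimal for the full eigen-decomposition.

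*Keywords:* minor component analysis, deterministic discrete-time system, global convergence, learning rate, Lyapunov function

## 1. Introduction

Minor component analysis (MCA) estimates the directions in which a signal has least variance. Neural rules for this task go back to Oja [2] and to the surface-fitting work of Xu, Oja and Suen [3]. When the learning rate does not vanish, such rules are commonly studied through their deterministic discrete-time (DDT) systems, in which each update is replaced by its conditional expectation [4]. Sufficient conditions for convergence are known for many MCA rules [5, 6, 7]. Nguyen and Yamada [8] obtained necessary and sufficient conditions for a different family, the normalized PAST algorithms.

Gao, Ye, Li and Xia [1] proposed the GM algorithm, which finds minor eigenvectors together with their eigenvalues. Their Theorems 1 and 2 give global convergence of its DDT system to the eigenvector with eigenvalue $\mu$ for a constant rate
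$$\eta<\frac{1}{2(\lambda_1+\mu+\sqrt{\lambda_1\mu})}.\tag{1}$$
They assume simple eigenvalues and place all earlier weight vectors exactly at their limits. Varying rates and simultaneous updates are left without proof. We know of no later improvement for this algorithm.

The closest result we know on simultaneous updates is that of Gao, Li and Lu [9, 10] for the related triangularized orthogonalization-free method. With $p$ columns, they prove in [10] convergence from almost every point of a bounded region for step sizes up to $1/(30\cdot4^{p-1}\|A\|)$. The recent orthogonalization-free scheme of Wang and Zhou [11] is shown to converge from a neighborhood of the solution.

This paper makes three contributions.

- We replace (1) by a necessary and sufficient condition, for every component and arbitrary multiplicities (Theorem 2).
- We prove convergence for varying rates throughout this range (Theorem 1).
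- We prove convergence of the simultaneous system from almost every point of $\mathbb R^{n\times p}$, under a bound on the rates that is independent of $p$ and optimal for $p=n$ (Theorem 3). Here the rates must contain some randomness, which may be arbitrarily small and may tend to zero.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 gives examples and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. The Algorithm

Let the inputs $x(k)\in\mathbb R^n$ be independent and identically distributed, with $A=E\{x(k)x(k)^T\}$ positive definite. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $A$, with orthonormal eigenvectors $\phi_1,\dots,\phi_n$. For $w\ne0$ and a symmetric matrix $G$, put
$$r=\|w\|^2,\qquad \beta=\frac{w^TAw}{r},\qquad f(w,G)=\frac{2Gw}{r}-Aw-\beta w .$$
The DDT system of GM is Eq. (7) of [1] with $B=I$. For the columns of $W(k)=[w_1(k),\dots,w_p(k)]$, where $p\le n$, it reads
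$$\begin{aligned}w_j(k+1)&=w_j(k)+\eta_kf(w_j(k),G_j(k)),\\ G_j(k)&=I-\tfrac12\sum_{i<j}\big(Aw_i(k)w_i(k)^T+w_i(k)w_i(k)^TA\big),\end{aligned}\tag{2}$$
with learning rates $\eta_k>0$. We call (2) the *simultaneous system*.

Fix $j$. Let $P$ be the orthogonal projection onto the span of $\phi_n,\dots,\phi_{n-j+2}$, with $P=0$ for $j=1$, and let $Q=I-P$. If $w_i=\phi_{n-i+1}/\sqrt{\lambda_{n-i+1}}$ for all $i<j$, then $G_j=Q$. Column $j$ then follows the *sequential system*
$$w(k+1)=w(k)+\eta_kf(w(k),Q).\tag{3}$$
This is the system analyzed in [1]; see Eqs. (9) and (19)–(21) there.

Write $\mu=\lambda_{n-j+1}$, let $V$ be the $\mu$-eigenspace of $A$ within $\operatorname{ran}Q$, and let $\Pi$ be the orthogonal projection onto $V$. For each eigenvalue $\nu$ of $A$ on $\operatorname{ran}Q$, the set
$$S_\nu=\{w\in\operatorname{ran}Q:\ Aw=\nu w,\ \nu\|w\|^2=1\}$$
consists of fixed points of (3). The desired ones form $S_\mu$.

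Differentiation in $w$ gives
$$Df(w,G)=\frac2rG\Big(I-\frac{2ww^T}{r}\Big)-A-\beta I-\frac2r\,w(Aw-\beta w)^T.\tag{4}$$
At $w^*=\phi/\sqrt\nu\in S_\nu$ we get the symmetric matrix $Df(w^*,Q)=2\nu Q-4\nu\phi\phi^T-A-\nu I$. Its eigenvalues are
$$-4\nu\ \text{ on }\phi,\qquad \nu-\lambda_i\ \text{ on }\operatorname{ran}Q\cap\phi^\perp,\qquad-\nu-\lambda_i\ \text{ on }\operatorname{ran}P,\tag{5}$$
where $\lambda_i$ runs over the eigenvalues of $A$ on the indicated subspace.

A superscript $+$ denotes the next iterate. A sequence is *exponentially small* if it is $O(\rho^k)$ for some $\rho\in(0,1)$. Null sets refer to Lebesgue measure.

## 3. Theoretical Analysis

We first construct a Lyapunov function for (3) and show that the range of rates it covers cannot be enlarged. We then pass to (2) by induction on the columns.

Define
$$\eta^*=\frac{3\lambda_1-\mu}{4\lambda_1^2},\qquad\text{so that}\qquad \eta^*\ge\frac1{2\lambda_1},\quad 1-\eta^*(\lambda_1+\mu)=\frac{(\lambda_1-\mu)^2}{4\lambda_1^2}.\tag{6}$$
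Let $s(\lambda)=3\lambda-\mu-1/\eta^*$. For each $i$ with $\lambda_i>\mu$, define $\omega_i$ by
$$2\omega_i=\begin{cases}\dfrac{\lambda_i+\mu}{1-2\eta^*(\lambda_i-\mu)},& s(\lambda_i)\le0,\\[2mm] 1/\eta^*,& s(\lambda_i)>0.\end{cases}$$
In the first case the denominator is at least $\eta^*(\lambda_i+\mu)$. Hence $0<2\omega_i\le1/\eta^*$ in both cases. Put
$$z_i=\phi_i^Tw,\qquad y=\|\Pi w\|,\qquad u=(Q-\Pi)w,\qquad \tau=\frac2r-\beta-\mu .$$
For $y>0$, let
$$N(w)=1+\mu y^2+\sum_{\lambda_i>\mu}\omega_iz_i^2,\qquad L(w)=\frac{N(w)}y .$$
Equivalently,
$$L(w)=2\sqrt\mu+\frac1y\Big[(1-\sqrt\mu\,y)^2+\sum_{\lambda_i>\mu}\omega_iz_i^2\Big].\tag{7}$$

**Lemma 1.** There is $c_1>0$, depending only on $A$ and $\mu$, with the following property. Let $0<\eta\le\eta^*$, $y>0$, $w^+=w+\eta f(w,Q)$ and $m=1+\eta\tau$. Then $m>1-\eta(\lambda_1+\mu)\ge0$, $\Pi w^+=m\,\Pi w$, and
$$L(w)-L(w^+)\ge\frac{\eta}{2my}\Big[(1-2\eta\mu)\tau^2y^2+c_1\min\{1,1/r\}\|u\|^2-\mu^2\|Pw\|^2\Big].\tag{8}$$

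*Proof:* See the Appendix.

**Theorem 1.** Let $0<\eta_k\le\eta^*$ and $\sum_k\eta_k=\infty$. If $\mu=\lambda_1$, assume also that $\sup_k\eta_k<\eta^*$. Then for every $w(0)$ with $\Pi w(0)\ne0$, the orbit of (3) is well defined and
$$w(k)\to w^*=\frac{\Pi w(0)}{\sqrt\mu\,\|\Pi w(0)\|}.$$
If $\inf_k\eta_k>0$, the convergence is exponential.

*Proof:* By (6) and the hypotheses, $m_0=1-(\lambda_1+\mu)\sup_k\eta_k$ is positive, and $1-2\eta_k\mu\ge m_0$. Lemma 1 gives $m_k\ge m_0$. Thus $\Pi w(k)$ is always a positive multiple of $\Pi w(0)$, and the orbit never meets the origin.

Each coordinate in $\operatorname{ran}P$ is multiplied by $1-\eta_k(\lambda_i+\beta_k)\in[m_0,1-2\eta_k\lambda_n]$. Therefore
$$\|Pw(k+1)\|^2\le(1-2\eta_k\lambda_n)\|Pw(k)\|^2,$$
which gives $Pw(k)\to0$ and $\sum_k\eta_k\|Pw(k)\|^2<\infty$.

Write $L_k=L(w(k))$. Since $1/y\le L$, inequality (8) yields
$$L_{k+1}\le(1+\epsilon_k)L_k-D_k,\qquad \epsilon_k=\frac{\eta_k\mu^2\|Pw(k)\|^2}{2m_0},$$
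where $D_k\ge0$ is the contribution of the first two terms in (8). As $\sum\epsilon_k<\infty$, the sequence $L_k$ is bounded and convergent, and $\sum D_k<\infty$.

Boundedness of $L_k$ keeps $y_k$ in a compact subset of $(0,\infty)$ and keeps $u(k)$ bounded. So $r_k$ and $m_k$ also stay in compact subsets of $(0,\infty)$, and
$$\sum_k\eta_k\big(\tau_k^2+\|u(k)\|^2\big)<\infty .$$
Since $\sum\eta_k=\infty$, there is a subsequence on which $\tau_k\to0$ and $u(k)\to0$. Along it, $\beta_k\to\mu$, hence $r_k\to1/\mu$, $y_k\to1/\sqrt\mu$ and $L_k\to2\sqrt\mu$. The whole sequence $L_k$ thus tends to $2\sqrt\mu$, and (7) gives $w(k)\to w^*$.

Finally, $w(k)-w^*$ lies in $\mathbb Rw^*\oplus V^\perp$. By (5), the eigenvalues of $I+\eta_kDf(w^*,Q)$ on this subspace have the forms
$$1-4\eta_k\mu,\qquad 1-\eta_k(\lambda_i-\mu)\ \ (\lambda_i>\mu),\qquad 1-\eta_k(\lambda_i+\mu).\tag{9}$$
If $\inf\eta_k>0$, they lie in a compact subset of $(-1,1)$. The matrices are symmetric, so the error eventually contracts by a fixed factor at every step. ∎

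The obstruction above $\eta^*$ lies on the axis of $\phi_1$, where (3) reduces to a variant of Boole's transformation. We use the transverse multipliers of periodic orbits in an invariant subspace, a viewpoint developed by Ashwin, Buescu and Stewart [12].

**Lemma 2.** Let $0<b<1$ and $0\le c<b^2$. The map $\xi\mapsto1/\xi-b\xi$ has a periodic orbit $\mathcal O\subset\mathbb R\setminus\{0\}$ with
$$\prod_{\xi\in\mathcal O}(c+\xi^{-2})<1<\prod_{\xi\in\mathcal O}(b+\xi^{-2}).$$

*Proof:* See the Appendix.

**Theorem 2.** Let $\eta_k=\eta>0$ be constant. System (3) converges to a point of $S_\mu$ from every $w(0)$ with $\Pi w(0)\neq0$ if and only if
$$\eta\le\frac{3\lambda_1-\mu}{4\lambda_1^2},\quad\text{with strict inequality when }\mu=\lambda_1.\tag{10}$$

*Proof:* Sufficiency follows from Theorem 1. Suppose that (10) fails, and let $\phi\in V$ be a unit vector.

First let $\kappa=2\eta\mu\ge1$; this covers the case $\mu=\lambda_1$. On the line $w=t\phi/\sqrt\mu$ the system is $t^+=(1-\kappa)t+\kappa/t$. For $\kappa=1$, every $t\ne0,\pm1$ has period two. For $\kappa>1$, the derivative at $\pm1$ is $1-2\kappa<-1$, so an orbit can converge to $\pm1$ only by landing there. The map is at most two-to-one, so only countably many initial values do this.

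There remains the case $\mu<\lambda_1$ and $\eta>\eta^*$. Set $b=2\eta\lambda_1-1>0$ and $c=1-\eta(\lambda_1+\mu)$. Then
$$b^2-c=4\lambda_1^2\,\eta\,(\eta-\eta^*)>0 .$$
We work in the invariant plane $w=\sqrt{2\eta}\,(\xi\phi_1+\zeta\phi)$.

If $c<0$, choose a direction with $\zeta\ne0$ so close to $\phi_1$ that $\eta(\mu+\beta)>1$. Choose the length so that $2\eta/r=\eta(\mu+\beta)-1$. Then $\zeta^+=0$, and $\zeta$ stays zero for as long as the orbit is defined.

If $c\ge0$, then $b<1$. On the axis $\zeta=0$ the system is $\xi^+=1/\xi-b\xi$, and the Jacobian of the planar map there is
$$\operatorname{diag}(-b-\xi^{-2},\ c+\xi^{-2}).$$
By Lemma 2 the axis contains a hyperbolic periodic orbit whose contracting direction is $\phi$. By the stable manifold theorem, through a point of this orbit passes a $C^1$ curve, tangent to $\phi$, whose points are attracted to the periodic orbit. This curve contains points with $\zeta\neq0$. ∎

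**Remark 1.** With $t=\sqrt{\mu/\lambda_1}$, the ratio of $\eta^*$ to the bound (1) is $(3-t^2)(1+t+t^2)/2$. It increases from $3/2$ to $3$ on $[0,1]$.

We now let the earlier columns move. They do not depend on column $j$, so we study
$$w(k+1)=T_k(w(k)),\qquad T_k(w)=w+\eta_kf(w,G(k)),\tag{11}$$
for given symmetric matrices $G(k)$. The following conditions will be used.

- (C1) $0<\liminf\eta_k\le\limsup\eta_k<1/(2\lambda_1)$.
- (C2) $\eta_k\ne1/(\lambda_i+\lambda_n)$ for all $i$ and $k$.
- (C3) $G(k)-Q$ is exponentially small.

The difficulty is the division by $r$. System (3) sends $\operatorname{ran}P$ toward the origin, where even a tiny error $G(k)-Q$ can cause a large jump. We show that a close approach to the origin expands volume faster than the algebraic degree of the iteration permits. Bounding volume growth by degree is a classical idea; see Gromov [13].

**Lemma 3.** Assume (C2). Then preimages of null sets under each $T_k$ are null. For almost every $w(0)$, the orbit of (11) avoids the origin, all matrices $DT_k(w(k))$ are invertible, and
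$$\prod_{i<k}|\det DT_i(w(i))|\le4^{nk}\quad\text{for all large $k$ with }r_k\le1.\tag{12}$$

*Proof:* See the Appendix.

Let $H_k=Df(w(k),G(k))$. Let $d_k$ be the smaller of $1$ and the distance from $-1/\eta_k$ to the complex spectrum of $H_k$.

**Lemma 4.** Assume (C1) and (C3). If an orbit has the properties in Lemma 3 and $\log d_k=o(k)$, then
$$\liminf_{k\to\infty}k^{-1}\log r_k\ge0.\tag{13}$$

*Proof:* See the Appendix.

The next lemma treats a column as a perturbed power iteration, as in [10]. Lemma 6 is an instance of the usual saddle-avoidance argument, for which [14] gives a general non-autonomous theory.

**Lemma 5.** Assume (C1) and (C3). Every orbit of (11) satisfying (13) converges exponentially to a point of some $S_\nu$.

*Proof:* See the Appendix.

**Lemma 6.** Assume (C2) and $G(k)\to Q$. The initial vectors whose orbits converge to a point of $S_\nu$ form a null set in each of these cases:

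(i) $\nu>\mu$ and (C1) holds;

(ii) $\nu=\mu=\lambda_1$ and $1/(2\lambda_1)<\liminf\eta_k\le\limsup\eta_k<\infty$.

*Proof:* See the Appendix.

The hypothesis on $d_k$ is secured by the following condition on random rates.

- (R) Given $\eta_0,\dots,\eta_{k-1}$, the variable $1/\eta_k$ has a density bounded by a nonrandom constant $B_k\ge1$, where $\log B_k=o(k)$.

**Theorem 3.** Let $1\le p\le n$, and let the rates be independent of $W(0)$ and satisfy (R).

(a) Suppose that (C1) holds almost surely. Then for almost every $W(0)\in\mathbb R^{n\times p}$, with probability one, system (2) is well defined and converges exponentially to a matrix $W^*$ with
$$Aw_j^*=\lambda_{n-j+1}w_j^*\quad(1\le j\le p),\qquad W^{*T}AW^*=I_p.\tag{14}$$

(b) Suppose that $\lambda_{n-p+1}=\lambda_1$, as happens for $p=n$, and that $1/(2\lambda_1)<\liminf\eta_k\le\limsup\eta_k<\infty$ almost surely. Then for almost every $W(0)$, the probability of convergence to a matrix satisfying (14) is zero.

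*Proof:* By Fubini's theorem it suffices to take $W(0)$ standard Gaussian and prove almost sure statements. Condition (R) implies (C2) almost surely. Given all the rates and $w_1(0),\dots,w_{j-1}(0)$, the matrices $G_j(k)$ are fixed and $w_j(0)$ has a density. Hence Lemmas 3 and 6 can be applied conditionally to column $j$. In particular, induction on $j$ shows that (2) is almost surely well defined.

(a) Suppose that the first $j-1$ columns converge as claimed; for $j=1$ this is vacuous. Their limits are mutually orthogonal eigenvectors. Choose the basis $\phi_i$ to contain these limits after normalization. Then (C3) holds for $G(k)=G_j(k)$.

The matrix $H_k$ is determined by $W(0),\eta_0,\dots,\eta_{k-1}$, and it has at most $n$ eigenvalues. Therefore (R) gives, for $k\geq1$,
$$\Pr\{d_k<1/(k^2B_k)\}\le2n/k^2 .$$
By the Borel–Cantelli lemma, $\log d_k=o(k)$ almost surely. Lemmas 3–5 now show that $w_j(k)$ converges exponentially to a point of some $S_\nu$. Lemma 6(i) gives $\nu=\mu$ almost surely, which completes the induction.

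(b) Condition on the rates and the first $p-1$ columns. If these columns do not converge to limits as in (14), there is nothing to prove. Otherwise $G_p(k)\to Q$, and Lemma 6(ii) applies. ∎

**Remark 2.** Part (a) covers $\eta_k=\eta+\delta e^{-\sqrt k}U_k$, where $0<\eta<1/(2\lambda_1)$, $\delta>0$ is arbitrary, and the $U_k$ are independent and uniform on $[0,1]$. It also covers the running-trace rule suggested in Remark 4 of [1],
$$\frac1{\eta_k}=\frac3{k+1}\sum_{i=0}^k\|x(i)\|^2,$$
whenever $\|x(0)\|^2$ has a bounded density. Indeed, one can then take $B_k=O(k+1)$, and $\eta_k\to1/(3\operatorname{tr}A)<1/(2\lambda_1)$ almost surely.

**Remark 3.** For a nonrandom constant $\eta<1/(2\lambda_1)$, conditions (C1) and (C2) hold. The same induction, using Lemmas 3, 5 and 6, gives an alternative for almost every $W(0)$. Either (2) converges exponentially to a matrix satisfying (14), or some column has $\liminf k^{-1}\log\|w_j(k)\|<0$. We have not excluded the second possibility without (R).

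## 4. Numerical Examples

The figures below are direct evaluations of the formulas, not simulation results. The test covariance of [1] has $\lambda_1=1.9711$, and the limits on the learning rate are as follows.

| Component | $\mu$ | Bound (1) | Exact limit $\eta^*$ |
|---|---|---|---|
| first | 0.3445 | 0.159 | 0.358 |
| second | 0.3838 | 0.155 | 0.356 |

Theorem 3 covers all 20 components simultaneously, with the limit $1/(2\lambda_1)\approx0.254$.

The global threshold can be much smaller than the local one. For $A=\operatorname{diag}(3,1)$ and $j=1$, the minor eigenvector is locally stable for $\eta<1/2$ by (9), whereas $\eta^*=2/9$. At $\eta=1/3$, the vector $(3/2,1/2)^T$ is mapped to $(-1,0)^T$, and its minor component is lost permanently.

## 5. Conclusions

The sequential GM system is globally convergent exactly in the range (10). Repeated eigenvalues and varying rates do not reduce this range. Under (R), the simultaneous system converges from almost every initial matrix up to the limit $1/(2\lambda_1)$, which is optimal for $p=n$. As in [1], these results concern the DDT system and not the single-sample recursion. We leave open whether (R) can be removed, and what the threshold is for almost every initial point when $\mu<\lambda_1$.

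## Appendix

**Proof of Lemma 1.** Put $g_i=\lambda_i-\mu$. If $\phi_i\in\operatorname{ran}Q$, then $z_i^+=(1+\eta(\tau-g_i))z_i$. In particular $\Pi w^+=m\Pi w$. Also
$$\tau\ge\frac2r-\lambda_1-\mu,\tag{15}$$
which with (6) gives the bound on $m$. Thus $L(w)-L(w^+)=(mN(w)-N(w^+))/(my)$. Expansion gives
$$mN(w)-N(w^+)=\eta\tau-\eta\mu\tau(1+\eta\tau)y^2+\eta\sum_{\lambda_i>\mu}\omega_i\big(2g_i-\tau-\eta(\tau-g_i)^2\big)z_i^2 .$$
The definition of $\tau$ says that $1=\frac12\sum_{i=1}^n(\tau+\lambda_i+\mu)z_i^2$. Multiplying the first term $\eta\tau$ by this identity, we obtain
$$\frac2\eta\big(mN(w)-N(w^+)\big)=(1-2\eta\mu)\tau^2y^2+\sum_{\lambda_i>\mu}F_i(\eta)z_i^2+\sum_{\phi_i\in\operatorname{ran}P}\tau(\tau+\lambda_i+\mu)z_i^2,$$
where
$$F_i(\eta)=\tau(\tau+\lambda_i+\mu)+2\omega_i\big(2g_i-\tau-\eta(\tau-g_i)^2\big).$$
In the last sum $\lambda_i\le\mu$, so each coefficient is at least $-(\lambda_i+\mu)^2/4\ge-\mu^2$.

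For fixed $w$, the function $F_i$ is nonincreasing in $\eta$. It therefore suffices to bound
$$F_i(\eta^*)=(1-2\omega_i\eta^*)\tau^2+\big[\lambda_i+\mu-2\omega_i(1-2\eta^*g_i)\big]\tau+2\omega_ig_i(2-\eta^*g_i).$$

*Case 1: $s(\lambda_i)\le0$.* The quadratic coefficient is nonnegative, the linear coefficient vanishes, and $\eta^*g_i<1/2$. Hence $F_i(\eta^*)\ge3\omega_ig_i>0$.

*Case 2: $s(\lambda_i)>0$.* Here $F_i(\eta^*)=s(\lambda_i)\tau+g_i(2/\eta^*-g_i)$. By (15),
$$F_i(\eta^*)\ge\frac{2s(\lambda_i)}r+h(\lambda_i),\qquad h(\lambda)=-(\lambda_1+\mu)s(\lambda)+(\lambda-\mu)\Big(\frac2{\eta^*}-\lambda+\mu\Big).$$
The zero $\hat\lambda$ of $s$ satisfies $\hat\lambda-\mu=(1/\eta^*-2\mu)/3\in[0,2/\eta^*]$, so $h(\hat\lambda)\ge0$. Moreover,
$$h(\lambda_1)=\frac{3\lambda_1-\mu}{\eta^*}-4\lambda_1^2=0 .$$
Since $h$ is concave and $\hat\lambda<\lambda_i\le\lambda_1$, we get $h(\lambda_i)\ge0$.

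Take $c_1$ to be the least of the constants $3\omega_ig_i$ from Case 1 and $2s(\lambda_i)$ from Case 2. If $\mu=\lambda_1$, then $u=0$ and any $c_1$ will do. ∎

**Proof of Lemma 2.** For $t\ge0$, let $\chi(t)$ be the positive solution $\xi$ of $b\xi-1/\xi=t$. It is continuous in $t$, and
$$\max\{b^{-1/2},\,t/b\}\le\chi(t)\le t/b+b^{-1/2}.$$
For $0<\xi_0\le b^{-1/2}$, define $\xi_{i+1}=\chi(\xi_i)$. Iterating these bounds gives
$$b^{1/2-i}\le\xi_i\le\frac{b^{-1/2-i}}{1-b}\qquad(i\ge1).\tag{16}$$

Fix $\ell\ge2$. As a function of $\xi_0$, the quantity $1/\xi_0-b\xi_0-\xi_\ell$ is continuous, tends to $+\infty$ as $\xi_0\to0$, and is negative at $b^{-1/2}$. Choose $\xi_0$ where it vanishes. The map in the lemma is odd, sends $\xi_0$ to $\xi_\ell$, and sends $\xi_i$ to $-\xi_{i-1}$ for $i\geq1$. So $\xi_0$ returns to itself after $2(\ell+1)$ steps. During these steps the absolute values run twice through $\xi_0,\xi_\ell,\dots,\xi_1$.

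By (16), $b^{1/2-\ell}\le1/\xi_0\le Cb^{-\ell}$ with $C$ independent of $\ell$. Hence
$$\prod_{i=0}^\ell(b+\xi_i^{-2})\ge b^{1-\ell}>1,\qquad \prod_{i=0}^\ell(c+\xi_i^{-2})\le(1+C^2)\prod_{i=1}^\ell\frac{c+b^{2i-1}}{b^2}.$$
The factors in the last product tend to $c/b^2<1$, so the product tends to zero. A sufficiently large $\ell$ gives the required orbit. ∎

**Proof of Lemma 3.** By (4), $DT_k(t\phi_n)\to I-\eta_k(A+\lambda_nI)$ as $t\to\infty$. This limit is invertible by (C2). Thus $\det DT_k$ is a nonzero rational function, and its zero set is null. Away from that set and the origin, $T_k$ is a local diffeomorphism, so preimages of null sets are null.

Let $\Phi_k=T_{k-1}\circ\dots\circ T_0$. It follows that the open set $\Omega_k$ on which $\Phi_k$ is defined and has invertible derivative has null complement.

Bézout's inequality states that $n$ polynomial equations of degree at most $3$ in $n$ unknowns have at most $3^n$ nonsingular solutions. A point $w\ne0$ with $T_k(w)=v$ and $DT_k(w)$ invertible is a nonsingular solution of $\|w\|^2(T_k(w)-v)=0$, which is such a system. Hence $\Phi_k$ is at most $3^{nk}$-to-one on $\Omega_k$. Change of variables gives
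$$\int_{\Omega_k}\mathbf 1\{\|\Phi_k\|\le1\}\,|\det D\Phi_k|\,dw\le3^{nk}\operatorname{vol}\{\|v\|\le1\}.$$
Multiply by $4^{-nk}$ and sum over $k$. The resulting series of integrands is finite almost everywhere, so its terms tend to zero almost everywhere. This proves (12). ∎

**Proof of Lemma 4.** Put $q_i=w(i)^TG(i)w(i)/r_i$. From (11),
$$w(i)^Tw(i+1)=(1-2\eta_i\beta_i)r_i+2\eta_iq_i.\tag{17}$$
Choose $\rho\in(0,1)$ with $\|G(i)-Q\|\le\rho^i$ for large $i$. Then $q_i\ge-\rho^i$. Write $a_i=-\log r_i$. If (13) fails, there is $\epsilon\in(0,\log(1/\rho))$ such that $a_k\ge\epsilon k$ for infinitely many $k$.

*Step 1: the orbit spends many steps near the origin.* If $i$ is large and $a_i\le\epsilon i$, then (17) gives
$$\frac{\|w(i+1)\|}{\|w(i)\|}\ge1-2\eta_i\lambda_1-2\eta_i(\rho e^\epsilon)^i .$$
By (C1) the right side is bounded below by a positive constant. So there is $C_0>0$ such that, for large $i$,
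$$a_i\le\epsilon i\quad\Longrightarrow\quad a_{i+1}\le a_i+C_0.\tag{18}$$

Take a large $k$ with $a_k\ge\epsilon k$. Suppose that $a_i<\epsilon k/2-C_0(k-i)$ for some $i\in[k/2,k)$. Then (18) gives the same inequality for $i+1$, and eventually $a_k<\epsilon k/2$, which is false. With $\delta=\min\{1/2,\epsilon/(4C_0)\}$, we conclude that
$$r_i\le e^{-\epsilon k/4}\qquad\text{for }(1-\delta)k\le i\le k.\tag{19}$$

*Step 2: each such step has a large eigenvalue.* For $(1-\delta)k\le i<k$, relations (17) and (19) show that $q_i\to0$ uniformly as $k\to\infty$. Also $\operatorname{tr}G(i)\to\operatorname{rank}Q\ge1$. Taking the trace in (4), we find for large $k$
$$\operatorname{tr}H_i=\frac2{r_i}\big(\operatorname{tr}G(i)-2q_i\big)-\operatorname{tr}A-n\beta_i\ge\frac1{r_i}.$$
Thus $H_i$ has an eigenvalue of modulus at least $e^{\epsilon k/4}/n$.

*Step 3: the determinant is too large.* There is $c_2\in(0,1)$ such that, for every $i$ and every eigenvalue $\gamma$ of $H_i$,
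$$|1+\eta_i\gamma|\ge c_2d_i\max\{1,|\gamma|\}.$$
Indeed, the left side is always at least $\eta_id_i$. It is at least $\eta_i|\gamma|/2$ when $|\gamma|\ge2/\eta_i$, and $\inf_i\eta_i>0$.

All $d_i$ are positive because the matrices $DT_i(w(i))=I+\eta_iH_i$ are invertible. By hypothesis, $\sum_{i<k}\log(c_2d_i)=o(k^2)$. Consequently
$$\sum_{i<k}\log|\det DT_i(w(i))|\ge\lfloor\delta k\rfloor\Big(\frac{\epsilon k}4-\log n\Big)-o(k^2).$$
Since $r_k\le1$, this contradicts (12) for large $k$. ∎

**Proof of Lemma 5.** All estimates below are for large $k$.

*Step 1: bounds on the norm.* Write $w(k+1)=w(k)+\eta_kf(w(k),Q)+e_k$. By (C3) and (13), the error $e_k=2\eta_k(G(k)-Q)w(k)/r_k$ is $O(\rho^k)$ for some $\rho\in(0,1)$. We have
$$\|Pw(k+1)\|\le(1-2\eta_k\lambda_n)\|Pw(k)\|+\|e_k\|,$$
so $Pw(k)$ is exponentially small. By (13) again, $\|Pw(k)\|^2/r_k\to0$, and hence $q_k\to1$. Now (17) gives
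$$\|w(k+1)\|\ge(1-2\eta_k\lambda_1)\|w(k)\|+\frac{\eta_k}{\|w(k)\|}\ge2\sqrt{\eta_k(1-2\eta_k\lambda_1)}.$$
Thus $r_k$ is bounded away from zero. It is also bounded above, because
$$\|w(k+1)\|\le(1-2\eta_k\lambda_n)\|w(k)\|+2\eta_k\|G(k)\|/\|w(k)\|.$$

*Step 2: one eigenspace dominates.* Let $\nu_1<\nu_2<\cdots$ be the distinct eigenvalues of $A$ on $\operatorname{ran}Q$, and let $v_l(k)$ be the corresponding components of $Qw(k)$. Then
$$v_l(k+1)=m_l(k)v_l(k)+O(\rho^k),\qquad m_l(k)=1+\eta_k(2/r_k-\beta_k-\nu_l).$$
These multipliers lie in a compact subset of $(0,\infty)$. Hence there is $\theta\in(0,1)$ with $m_{l'}(k)\le\theta m_l(k)$ whenever $l'>l$.

Let $l$ be the least index for which $v_l(k)$ is not exponentially small. It exists by Step 1. Put $\tilde v=\sum_{l'>l}v_{l'}$ and $R_k=\|\tilde v(k)\|/\|v_l(k)\|$. Since $\|v_l\|+\|\tilde v\|$ is bounded away from zero, $1/\|v_l(k)\|=O(1+R_k)$. So there is a constant $C$ such that, with $\gamma_k=C\rho^k(1+R_k)$, the conditions $v_l(k)\ne0$ and $\gamma_k<1$ imply
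$$v_l(k+1)\neq0,\qquad R_{k+1}\le\frac{\theta R_k+\gamma_k}{1-\gamma_k}.\tag{20}$$

We have $\|v_l(K)\|\ge\rho^{K/2}$ for infinitely many $K$. We can therefore fix a large $K$ with $\gamma_K\le(1-\theta)/8$. Let $\bar R=\max\{1,R_K\}$. If $k\ge K$ and $R_k\le\bar R$, then $\gamma_k\le2\gamma_K\le(1-\theta)/4$, and (20) gives $R_{k+1}\le\bar R$. By induction this holds for all $k\ge K$, and then
$$R_{k+1}\le\frac{4\theta}{3+\theta}R_k+O(\rho^k).$$
It follows that $w(k)-v_l(k)$ is exponentially small.

*Step 3: convergence.* Put $t_k=\sqrt{\nu_l}\,\|v_l(k)\|$ and $\kappa_k=2\eta_k\nu_l$. They lie in compact subsets of $(0,\infty)$ and $(0,1)$, respectively. Up to exponentially small errors,
$$m_l(k)=1+\kappa_k(t_k^{-2}-1),\qquad t_{k+1}=(1-\kappa_k)t_k+\kappa_k/t_k .$$
For $\sigma_k=(t_k-1)/(t_k+1)$ this becomes, again up to an exponentially small error,
$$\sigma_{k+1}=\frac{(1-\kappa_k)t_k-\kappa_k}{(1-\kappa_k)t_k+\kappa_k}\,\sigma_k .$$
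The modulus of the factor is bounded by a constant less than one. So $t_k-1$ and $m_l(k)-1$ are exponentially small, and so are the increments of $v_l(k)$. Thus $w(k)$ converges exponentially to a point of $S_{\nu_l}$. ∎

**Proof of Lemma 6.** Fix $w^*\in S_\nu$ and put $J_k=I+\eta_kDf(w^*,Q)$. Let $E=V$ in case (i) and $E=\mathbb Rw^*$ in case (ii). By (5), $J_k$ preserves $E^\perp$ and acts on $E$ as a scalar $\alpha_k$. We claim that there is $g>0$ such that, for large $k$,
$$|\alpha_k|\ge g+\max\{1,\|J_k|_{E^\perp}\|\}.\tag{21}$$
In case (i), $\alpha_k=1+\eta_k(\nu-\mu)$. The maximum is at most $1+\eta_k(\nu-\nu_2)$, where $\nu_2$ is the least eigenvalue above $\mu$. In case (ii), $|\alpha_k|=4\eta_k\lambda_1-1$, and the maximum is at most $\max\{1,2\eta_k\lambda_1-1\}$. The claim follows in both cases.

Choose a closed ball $U$ around $w^*$ that avoids the origin, and an index $K_0$, such that (21) holds and $\|DT_k-J_k\|\le g/4$ on $U$ for all $k\ge K_0$. For $K\ge K_0$, let $Z_K$ be the closed set of points whose orbits, started at time $K$, remain in $U$.

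Write the difference of two such orbits as $\Delta_1+\Delta_2\in E\oplus E^\perp$. If $\|\Delta_2\|\le\|\Delta_1\|$, then the mean value inequality and (21) give
$$\|\Delta_1^+\|\ge(|\alpha_k|-g/2)\|\Delta_1\|\ge\|\Delta_2^+\|.$$
So the inequality $\|\Delta_2\|\le\|\Delta_1\|$ persists, and $\|\Delta_1\|$ grows by a factor of at least $1+g/2$ at each step. As $U$ is bounded, this forces $\Delta_1=0$.

Therefore $Z_K$ meets each translate of $E$ in at most one point, and it is null by Fubini's theorem. By Lemma 3, $\bigcup_K\Phi_K^{-1}(Z_K)$ is null. The interiors of finitely many such balls cover $S_\nu$, and an orbit converging to a point of $S_\nu$ eventually stays in one of them. ∎
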